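\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{Prior-Free Crowdsourced Regression on Every Assignment Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In crowdsourced regression, each task receives real-valued answers from several workers, and the best way to combine them depends on unknown noise levels. Belief propagation is known to approach an oracle that is told these levels, provided that the assignment is a large random regular graph and the variances come from a known finite set. We give a near-linear-time algorithm that needs neither assumption. On every finite assignment graph, with arbitrary unknown Gaussian variances, its mean squared error is within a factor $1+\eta$ of a subsampled oracle in which a worker with $r\ge3$ answers keeps the fraction $1-2/r$ of her precision. The subsampling rate depends only on $\eta$. For arbitrary symmetric noise, the same algorithm achieves the fraction $(1-2/r)^2$. Both fractions are optimal on every graph with enough answers per task. The proof replaces the usual locally tree-like structure by a stability property that the algorithm creates by randomizing its updates.
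\end{abstract}

\section{Introduction}

A requester who buys numerical estimates from a crowd would like to weight each answer by the precision of the worker who gave it. Without control questions, a worker can be judged only against estimates of her other tasks, and these estimates depend in turn on how the workers were judged. \citet{ok2017} analyzed this feedback for a belief propagation algorithm called BI. They showed that BI approaches the known-variance oracle as the number of tasks per worker grows, and that it is Bayes optimal for two nearby variances once that number is large enough.

Their analysis requires a known prior on finitely many separated variances. It also requires a large random regular assignment, so that neighborhoods are trees and incoming messages are independent. Real data meet neither condition. In the age estimation data used by \citet{ok2017}, workers give between $1$ and $457$ answers on $1{,}002$ tasks, and no prior is available. We therefore ask what unknown noise levels cost when \emph{both the assignment and the workers are arbitrary}.

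There are two obstacles. First, the good workers of a task may be hidden among many poor ones. They can be recognized only after their other tasks are estimated accurately, which may take an unbounded number of rounds on the same data. On a graph with short cycles, a worker's own noise then returns to influence her weight. Second, when degrees are bounded, a constant fraction of the tasks can go wrong, so a union bound is unavailable. Each such task makes its good workers look bad elsewhere, and errors can spread.

\noindent{\bf Contribution.}
We introduce a Randomized Iterative (RI) algorithm and prove a finite-sample oracle inequality for it on every assignment graph (Theorem~\ref{thm:upper}). No constant in the inequality depends on the graph, the number of tasks or the noise laws, and there are no logarithmic factors. For Gaussian noise, each worker in effect forfeits two of her answers. A matching lower bound holds on every graph with enough answers per task (Theorem~\ref{thm:lower}). At high redundancy, the worst-case price of unknown workers thus depends on their degrees and not on the cycles, expansion or regularity of the assignment. With three answers per worker, an absolute constant factor in budget suffices to match the oracle for every distribution of variances (Corollary~\ref{cor}).

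RI lowers a resolution parameter geometrically and draws each update at random. An answer affects these draws appreciably only when the resolution is close to the size of its error. Its total influence over all rounds is therefore a small constant, which resolves the first obstacle. For the second, we charge each induced failure to earlier failures at coarser resolutions, and show that the charges contract.

\noindent{\bf Related work.}
The closest work is \citet{ok2017}. Iterative reweighting for real-valued answers was proposed by \citet{raykar2010} and \citet{dealfaro2014}, among others. \citet{liu2013} study estimation with control questions. \citet{kagrecha2024} prove asymptotic optimality when a fixed group of workers answers a growing common list of tasks. For classification, \citet{karger2014} prove budget optimality up to a constant on random regular graphs, and \citet{dalvi2013} and \citet{ma2019} treat general graphs under spectral or connectivity conditions.

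When every worker answers every task, the problem becomes heteroskedastic mean estimation \citep{chierichetti2014,liang2020,compton2024,han2026}. In that case \citet{compton2024} come within polylogarithmic factors of the oracle that lacks the best sample, already in dimension two. Our bound has a sharp constant and allows any graph. Theirs is stronger on complete graphs where a few Gaussian samples carry nearly all the precision.

Several ingredients are borrowed. Our score is a smoothed form of the estimating equation of \citet{bartlett1936} and \citet{neyman1948} for one common mean, where the weight $r-2$ and the efficiency $1-2/r$ are classical. A decreasing resolution appears in graduated non-convexity \citep{blake1987} and in iterative truncation \citep{liang2020}. Our random update is the exponential mechanism \citep{mcsherry2007}. Using privacy to justify the reuse of data is due to \citet{dwork2015}, and per-record privacy accounting appears in \citet{feldman2021}.

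\section{Problem Formulation}

\subsection{Crowdsourced Regression Model}\label{sec:model}

Let $G=(V,W,E)$ be any finite bipartite graph between tasks and workers. Worker $u$ answers the tasks in $N_u$, and task $i$ is answered by the workers in $M_i$. Put $r_u=|N_u|$ and $\ell_i=|M_i|\ge1$. We observe
\[
A_{iu}=\mu_i+\varepsilon_{iu},\qquad (i,u)\in E,
\]
where $\mu\in\mathbb R^V$ is arbitrary. The vectors $\varepsilon_u=(\varepsilon_{iu})_{i\in N_u}$ are independent across workers. The law of $\varepsilon_u$ is unknown and may differ between workers. We assume that it is invariant under permutations and sign changes of the coordinates, and that its marginal has no atoms and has finite variance $\sigma_u^2$. This covers independent errors from any symmetric density with finite variance.

A worker is \emph{Gaussian} if $\varepsilon_u\sim N(0,\sigma_u^2I)$. The $d$-dimensional tasks of \citet{ok2017} are included by treating each coordinate as a task, which multiplies $r_u$ by $d$. Except in Theorem~\ref{thm:lower}, workers with fewer than three answers have been removed, so $r_u\ge3$.

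\subsection{Oracle Benchmark}

An oracle that knows the variances and weights by their inverses has mean squared error (MSE) $1/\sum_{u\in M_i}\sigma_u^{-2}$ on task $i$. Define the \emph{discounted precision}
\begin{equation}\label{eq:w}
w_u=\begin{cases}(1-2/r_u)\,\sigma_u^{-2}&\text{if $u$ is Gaussian},\\ (1-2/r_u)^2\,\sigma_u^{-2}&\text{otherwise.}\end{cases}
\end{equation}
For $1\le q\le\ell_i$, let $U$ be a uniformly random $q$-subset of $M_i$, and put
\[
R_i(q)=\frac{q}{\ell_i}\,\E_U\Big[\frac1{\sum_{u\in U}w_u}\Big].
\]
Apart from the discount, this is the MSE obtained by splitting the workers at random into groups of size $q$, running the oracle in each group, and averaging the results. It decreases from $R_i(1)$, which corresponds to plain averaging, to $R_i(\ell_i)=1/\sum_{u\in M_i}w_u$, which corresponds to the full oracle. We compete with $q$ equal to a fixed fraction of $\ell_i$. Section~\ref{sec:limit} shows that both the discount and the subsampling are needed.

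\section{Prior-Free Iterative Learning}

\subsection{Randomized Iterative (RI) Algorithm}

Fix $0<\eta\le1/100$. The algorithm uses small numbers $\gamma,\beta,\alpha>0$ and large integers $L,k_0,K$, all determined by $\eta$. Write $\delta_k=L^{-k}$ for $k\in\mathbb Z$, and $\omega=L^{-k_0}$.

Let $\bar p=\lceil2/\eta\rceil$ and $p_u=\min(r_u,\bar p)$. Order each $N_u$ cyclically. The \emph{panel} $P_{iu}$ consists of $i$ followed by the next $p_u-1$ tasks of $N_u$. For $x\in\mathbb R^V$, let $z_{iu}(x)=(A_{ju}-x_j)_{j\in P_{iu}}$. For $z\in\mathbb R^p$, put
\[
g(z)=\frac1{1+\|z\|^2},\qquad \psi(z)=(p-2)\,z_1\,g(z).
\]

\noindent{\bf Step 1: initialization.}
Each worker draws an independent uniform ticket in $[0,1]$. Let $M_i^0$ be the $\lceil\eta\ell_i/2\rceil$ workers of $M_i$ with the lowest tickets. Let $M_i^1$ and $M_i^2$ be the workers of $M_i$ with tickets in $(\eta,2\eta]$ and $(2\eta,1]$, respectively. Put $m_i=\lceil\eta\ell_i/8\rceil$. Let $J_i$ be the interval from the $m_i$-th smallest to the $m_i$-th largest of the answers $A_{iu}$, $u\in M_i^0$. Writing $x^{i\to y}$ for $x$ with $x_i$ replaced by $y$, define
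\[
S_i^a(y;x,\delta)=\sum_{u\in M_i^a}\psi\big(z_{iu}(x^{i\to y})/\delta\big),\qquad a=1,2.
\]

\noindent{\bf Step 2: iteration.}
For all sufficiently negative $k$, let $x_i^k$ be the midpoint of $J_i$. In round $k$, task $i$ is \emph{asleep} if $|J_i|\le\gamma\delta_{k+1}$, and then $x_i^{k+1}=x_i^k$. Every other task independently draws $x_i^{k+1}$ from the grid $x_i^k+\gamma\delta_kL^{-2}\{-L^2,\dots,L^2\}$, with
\begin{equation}\label{eq:draw}
\Pr[x_i^{k+1}=y]\propto\exp\big(-\beta\,|S_i^1(y;x^k,\delta_k)|\big).
\end{equation}

\noindent{\bf Step 3: output.}
If $\ell_i\le1/\alpha$, output the average of the answers to task $i$. Otherwise, if $|M_i^1|\le K$, output the midpoint of $J_i$. In the remaining case, put
\[
Q_i^k=\sum_{u\in M_i^1}g\big(z_{iu}(x^{k+k_0})/\delta_k\big),
\]
and let $\hat k$ be the smallest $k$ with $Q_i^{k+1}\le K$. With $\delta=\delta_{\hat k}$ and $x=x^{\hat k+k_0}$, let $y_i$ minimize $|S_i^2(y;x,\delta)|$ over the grid $x_i+\omega\delta K^{-1}\{-K,\dots,K\}$. The output $\hat\mu_i$ is the point of $J_i$ nearest to $y_i$.

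Only finitely many rounds are needed. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest differences between two answers to a common task. While $\delta_k$ exceeds a large constant times $d_{\max}$, all tasks are asleep and $Q_i^k>|M_i^1|-1$. Once $\delta_k\le d_{\min}$, we have $Q_i^k\le2\sum_{n\ge0}(1+n^2)^{-1}<5\le K$. Hence RI uses $O_\eta\big(|E|(1+\log(d_{\max}/d_{\min}))\big)$ real-number operations.

\subsection{Quantitative Performance Guarantee}

\begin{theorem}\label{thm:upper}
For every $\eta>0$, there are $\alpha\in(0,1)$ and a choice of the parameters of RI, depending only on $\eta$, with the following property. For every graph $G$, every $\mu$, and all noise laws allowed in Section~\ref{sec:model},
\[
\sum_{i\in V}\E(\hat\mu_i-\mu_i)^2\le(1+\eta)\sum_{i\in V}R_i(\lceil\alpha\ell_i\rceil).
\]
\end{theorem}

The expectation is over the noise and the randomness of RI. The variances may be placed on the graph adversarially, and RI is not told which workers are Gaussian. The following corollary gives two ways to read the bound.

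\begin{corollary}\label{cor}
For every $\eta>0$, RI can be tuned so that the following hold with $C,c,\alpha>0$ depending only on $\eta$.
\begin{enumerate}
\item[(a)] Let $\Omega_i^{(\nu)}$ be the sum of $w_u$ over $M_i$ with the $\nu$ largest terms removed. Then
\[
\sum_{i\in V}\E(\hat\mu_i-\mu_i)^2\le\sum_{i\in V}\ \min_{0\le\nu<\ell_i}\Big\{\frac{1+\eta}{\Omega_i^{(\nu)}}+Ce^{-c\nu}R_i(1)\Big\}.
\]
\item[(b)] Let $G$ be any $(\ell,r)$-regular graph with $r\ge3$. Let the workers be Gaussian, with variances drawn independently from any unknown law. Let $\mathrm{Ora}(q)=\E[1/\sum_{s\le q}\sigma_s^{-2}]$ be the MSE of the oracle with $q$ answers per task. Then, for every $q\le\lceil\alpha\ell\rceil$,
\[
\frac1{|V|}\sum_{i\in V}\E(\hat\mu_i-\mu_i)^2\le(1+\eta)\,\frac r{r-2}\cdot\frac q\ell\,\mathrm{Ora}(q).
\]
\end{enumerate}
\end{corollary}

Part (a) gives the discounted oracle error when no small group of workers carries much of a task's precision, up to a remainder that is exponentially small in the size of that group. The good workers may be an arbitrarily small fraction of the crowd. Part (b) with $\eta=1$ gives an absolute constant $B=\max(6,1/\alpha)$ such that RI with $\ell\ge Bq$ answers per task is at least as accurate as the oracle with $q$. This holds for every $q$ and every law of the variances.

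Our value of $\alpha$ is very small, and we have not optimized it. For tasks with $\ell_i\le1/\alpha$, the bound does not improve on averaging. In particular, Theorem~\ref{thm:upper} does not imply the results of \citet{ok2017} for small $\ell$.

\subsection{Fundamental Limit}\label{sec:limit}

No choice of assignment improves the discount in \eqref{eq:w}.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $T>1$ with the following property. Let the workers be Gaussian with independent variances uniform on $[1,T]$, and put $\kappa=\E\sigma_u^{-2}$. For every graph, with workers of any degree, and every estimator,
\begin{equation}\label{eq:lower}
\sup_\mu\sum_{i\in V}\E(\hat\mu_i-\mu_i)^2\ge\sum_{i\in V}\Big(\kappa\sum_{u\in M_i}\big[(1-2/r_u)_++\eta\big]\Big)^{-1}.
\end{equation}
If all $r_u\ge3$ and $9T^2/\eta\le q_i\le\ell_i$, the right side is at least $(1-4\eta)\sum_i\E R_i(q_i)$.
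\end{theorem}

If all $r_u\le2$, the bound for task $i$ is $1/(\eta\kappa\ell_i)$, whereas $\mathrm{Ora}(q)\sim1/(\kappa q)$. Since $\eta$ is arbitrary, no constant factor in budget suffices with two answers per worker.

The same example shows that the second line of \eqref{eq:w} is optimal. Given $\|\varepsilon_u\|$, the vector $\varepsilon_u$ is uniform on a sphere. This is an admissible noise law, with $w_u=(1-2/r_u)^2r_u/\|\varepsilon_u\|^2$. This $w_u$ again has mean $(1-2/r_u)\kappa$, and $\E w_u^{5/4}$ and $\E w_u^{-2}$ are bounded uniformly in $r_u\ge3$. By the law of large numbers and uniform integrability, the last claim of Theorem~\ref{thm:lower} also holds for these precisions once all $q_i$ are large enough.

Finally, Theorem~\ref{thm:upper} cannot hold with $\alpha=1$, and the remainder in Corollary~\ref{cor}(a) cannot decay faster than exponentially. Let two groups of $\nu$ workers answer the same three tasks. One group has $N(0,1)$ errors. The other has errors $\pm\Delta+N(0,1)$ with independent fair signs. Compare the case where $\mu=0$ and the first group is precise with the case where $\mu=(\Delta,\Delta,\Delta)$ and the second group is precise. Conditioned on all signs being $+$ in the first case and $-$ in the second, the answers have the same law. So every estimator has average MSE at least $2^{-3\nu}\Delta^2/4$ in one of the cases. Yet $R_i(\ell_i)\le1/\Omega_i^{(\nu-1)}\le3$, and $R_i(1)=O(\Delta^2)$ as $\Delta\to\infty$.

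\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:upper}}

It suffices to obtain the factor $1+O(\eta)$ with an absolute implied constant. We may therefore replace $r_u$ by $p_u$ in \eqref{eq:w}, which multiplies $w_u$ by a factor in $[(1-\eta)^2,1]$. Note that $\sigma_u^{-2}/9\le w_u\le\sigma_u^{-2}$.

The letters $C,c$ denote positive constants that depend only on $\eta$. The parameters are chosen in the order $\gamma,L,\beta,\omega,K,\alpha$. Once $\gamma,L,\beta$ have been fixed, we absorb them into $C$ and $c$. For the analysis, Step~2 runs over all $k\in\mathbb Z$. The three lemmas below are proved in the appendix.

\noindent{\bf Preliminaries.}
Let $\zeta_{iu}=z_{iu}(\mu)$ be the noise of $u$ on the panel $P_{iu}$. The effective number of workers of task $i$ at resolution $\delta$ is
\[
\cN_i(\delta)=\sum_{u\in M_i}\E g(\zeta_{iu}/\delta)\le\ell_i.
\]

\begin{lemma}\label{lem:score}
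Let $f\in\{g,\psi,\psi^2,\partial_1\psi\}$, in any dimension $3\le p\le\bar p$.
\begin{enumerate}
\item[(a)] If $\|h\|_\infty\le2$, then $|f(z+h)-f(z)|\le C\|h\|_\infty\, g(z)$. If $t\ge1$ and $\|h\|_\infty\le2t$, then $|f(z+h)-f(z)|\le Cg(z/t)$.
\item[(b)] For $z=\zeta_{iu}/\delta$, we have $\E\psi(z)=0$ and
\[
\max\Big\{\tfrac13\E g(z),\ \E\psi(z)^2,\ \frac{\delta^2w_u}{1+9\delta^2w_u}\Big\}\le\E\,\partial_1\psi(z)\le C\,\E g(z).
\]
\item[(c)] Let $M\in\{M_i,M_i^1,M_i^2\}$, $0<\theta\le1$ and $N\ge\cN_i(\delta)$. The sum $\sum_{u\in M}f(\zeta_{iu}/\delta)$ differs from its mean by more than $\theta N$ with probability at most $2e^{-c\theta^2N}$. The mean and the probability include the tickets.
\end{enumerate}
\end{lemma}

Let $\cB_i(t)$ be the event that $\|\zeta_{iu}\|>t$ for at least $m_i$ workers $u\in M_i$. Part (c) of the next lemma bounds the cost of rare events by the benchmark.

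\begin{lemma}\label{lem:bench}
\begin{enumerate}
\item[(a)] $R_i(q)$ is nonincreasing in $q$.
\item[(b)] For $\lambda\ge0$ and $\Omega=\sum_{u\in M_i}w_u/(1+\lambda w_u)$, we have $R_i(q)\ge(1-\lambda\Omega q/\ell_i)_+^2/\Omega$.
\item[(c)] For $b,\theta\in(0,1]$, there are $\alpha_0,C'>0$ depending only on $\eta,b,\theta$ with the following property. Suppose that $Z_k\ge0$ and $\|Z_k\|\le\epsilon\,e^{-b\cN_i(\delta_k)}$ for all $k$, where the norm is $L^2$ if $m_i\ge2$ and $L^\infty$ if $m_i=1$. Then, for every $\alpha\le\alpha_0$,
\[
\sum_{k\in\mathbb Z}\delta_k^2\,\E[Z_k;\cB_i(\theta\delta_k)]\le C'\epsilon\,R_i(\lceil\alpha\ell_i\rceil).
\]
\end{enumerate}
\end{lemma}

From now on, $R_i$ means $R_i(\lceil\alpha\ell_i\rceil)$. Let $\cO_i$ be the event that $\mu_i\in J_i$ and all tickets in $M_i^0$ are at most $\eta$. Put $D_i=\max_{y\in J_i}|y-\mu_i|$. If $\cO_i$ fails, then fewer than $\eta\ell_i/2$ tickets in $M_i$ are at most $\eta$, or fewer than a quarter of the answers from $M_i^0$ lie on one side of $\mu_i$. Binomial tail bounds and the definition of $J_i$ give
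\begin{equation}\label{eq:init}
\Pr[\cO_i^c]\le Ce^{-c\ell_i},\qquad\{D_i>t\}\subset\cB_i(t).
\end{equation}

\noindent{\bf One round.}
Task $i$ is \emph{on track at time $k$} if $|x_i^{k'}-\mu_i|\le\gamma\delta_{k'}$ for all $k'\le k$. All tasks are on track for sufficiently negative $k$. If $i$ is on track at time $k$ but not at time $k+1$, we say that it is \emph{lost in round $k$}, and put $s_i=\delta_k$. If it is never lost, put $s_i=0$, and read all terms with a factor $s_i^2$ as zero.

A move in round $k$ has size at most $\gamma\delta_k$. So, for $\gamma\le1/3$ and $L\ge2$,
\begin{equation}\label{eq:lost}
j\text{ is off track at time }k\iff s_j>\delta_k,\qquad\text{and then }|x_j^k-\mu_j|\le s_j.
\end{equation}
Define the \emph{load} of task $j$ and the \emph{exposure} of task $i$ to lost tasks by
\[
\Lambda_j(\delta)=\sum_{(i,u):\,j\in P_{iu}}g(\zeta_{iu}/\delta),\qquad
\Xi_i^k=\sum_{u\in M_i}\ \sum_{j\in P_{iu}:\,s_j>\delta_k}g(\zeta_{iu}/s_j).
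\]
Exchanging the sums gives
\begin{equation}\label{eq:count}
\sum_{i\in V}\Xi_i^k=\sum_{j:\,s_j>\delta_k}\Lambda_j(s_j).
\end{equation}
The next lemma takes the place of independence on a tree. A task with small exposure is unlikely to be lost, however often the data have been used before.

\begin{lemma}\label{lem:round}
There are $\gamma\in(0,1/3]$ and $C_0\ge2$, depending only on $\eta$, with the following property. For every integer $L\ge C_0$, there are $\beta,b,C_L>0$ depending only on $\eta$ and $L$ such that, for all $i$ and $k$,
\[
\Pr\Big[\cO_i,\ s_i=\delta_k,\ \Xi_i^k\le\frac{\cN_i(\delta_k)}{C_0L}\Big]\le C_L\,e^{-b\cN_i(\delta_k)}.
\]
\end{lemma}

\noindent{\bf Spread of errors.}
Fix $L=\lceil8\bar pC_0\rceil$, and take $\gamma,\beta$ from Lemma~\ref{lem:round}. Put $\Phi_i=\Lambda_i(s_i)s_i^2$. We claim that, for all small enough $\alpha$,
\begin{equation}\label{eq:potential}
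\E\sum_i\Phi_i\le C\sum_iR_i.
\end{equation}
Call a loss of task $i$ in round $k$ \emph{induced} if
\[
\Xi_i^k>\cN_i(\delta_k)/(C_0L)\quad\text{and}\quad\Lambda_i(\delta_k)\le2\bar p\,\cN_i(\delta_k),
\]
and \emph{spontaneous} otherwise. An induced loss satisfies $\Phi_i\le2\bar pC_0L\,\delta_k^2\,\Xi_i^k$. By \eqref{eq:count},
\[
\sum_{i\text{ induced}}\Phi_i\le2\bar pC_0L\sum_{j:\,s_j>0}\Lambda_j(s_j)\sum_{k:\,\delta_k<s_j}\delta_k^2
\le\frac{4\bar pC_0}{L}\sum_j\Phi_j\le\frac12\sum_j\Phi_j.
\]
These sums are finite, so $\sum_i\Phi_i\le2\sum_{i\text{ spontaneous}}\Phi_i$ in every realization.

The load $\Lambda_i(\delta)$ is a sum over $u\in M_i$ of independent variables in $[0,\bar p]$, and its mean is at most $\bar p\,\cN_i(\delta)$. Hence
\[
\|\Lambda_i(\delta)\|_4\le C(1+\cN_i(\delta)),\qquad
\Pr[\Lambda_i(\delta)>2\bar p\,\cN_i(\delta)]\le e^{-\cN_i(\delta)/3}.
\]
With \eqref{eq:init} and Lemma~\ref{lem:round}, this shows that a spontaneous loss of $i$ in round $k$ has probability at most $Ce^{-c\cN_i(\delta_k)}$. Let $Z_k$ be $\Lambda_i(\delta_k)$ times the indicator of that event. H\"older's inequality gives $\|Z_k\|_2\le Ce^{-c\cN_i(\delta_k)}$. If $m_i=1$, then $\ell_i\le8/\eta$, and the same bound holds trivially in $L^\infty$.

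Any loss in round $k$ forces $D_i>\gamma\delta_{k+1}/2$. Indeed, either the task is awake and $|J_i|>\gamma\delta_{k+1}$, or it is asleep and the midpoint of $J_i$ has error above $\gamma\delta_{k+1}$. By \eqref{eq:init}, $Z_k$ therefore vanishes outside $\cB_i(\theta\delta_k)$ with $\theta=\gamma/(2L)$. Lemma~\ref{lem:bench}(c) now proves \eqref{eq:potential}.

\noindent{\bf The output step.}
If $\ell_i\le1/\alpha$, the average has MSE $\ell_i^{-2}\sum_u\sigma_u^2\le R_i(1)=R_i$. Assume from now on that $\ell_i>1/\alpha$. Since $\alpha$ is chosen last, $\ell_i/K$ is as large as we wish, and $m_i\ge2$. Let $\cO_i'=\cO_i\cap\{|M_i^1|\ge\eta\ell_i/2\}$, so that $\Pr[(\cO_i')^c]\le Ce^{-c\ell_i}$.

On $\cO_i'$, Step~3 defines $\hat k,\delta,x,y_i$, and $|\hat\mu_i-\mu_i|\le|y_i-\mu_i|$. By the definition of $\hat k$,
\begin{equation}\label{eq:Q}
K<Q_i^{\hat k}\le CK.
\end{equation}
For the upper bound, compare with $Q_i^{\hat k+1}\le K$. The states differ by at most $\delta$ in each coordinate and the resolutions by a factor $L$, so each summand changes by a bounded factor.

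Put $\Xi=\Xi_i^{\hat k+k_0}$ and $I=[x_i-\omega\delta,x_i+\omega\delta]$. For $y\in I$, $M\subset M_i$, and $f$ as in Lemma~\ref{lem:score},
\begin{equation}\label{eq:perturb}
\sum_{u\in M}\big|f(z_{iu}(x^{i\to y})/\delta)-f(\zeta_{iu}/\delta)\big|
\le C\omega\sum_{u\in M}g(\zeta_{iu}/\delta)+C\omega^{-2}\,\Xi.
\end{equation}
To see this, let $s=\max_{j\in P_{iu}}s_j$. If $s\le\omega\delta$, the two arguments of $f$ differ by at most $2\omega$ in each coordinate, and the first bound of Lemma~\ref{lem:score}(a) applies. Otherwise, \eqref{eq:lost} and the second bound with $t=s/(\omega\delta)$ give $Cg(\omega\zeta_{iu}/s)\le C\omega^{-2}g(\zeta_{iu}/s)$.

Suppose that $\Xi\le\omega^3K$. For small $\omega$, \eqref{eq:Q} and \eqref{eq:perturb} give
\begin{equation}\label{eq:Q0}
K/2\le\sum_{u\in M_i^1}g(\zeta_{iu}/\delta)\le CK.
\end{equation}
Moreover $s_i\le\omega\delta$, since otherwise this sum would be at most $\omega^{-2}\Xi\le\omega K$. Hence $\mu_i\in I$ and $|y_i-\mu_i|\le\delta$.

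Call $k$ \emph{atypical} for $i$ if one of the four sums
\[
\sum_{u\in M_i}g,\qquad\sum_{u\in M_i^1}g,\qquad\sum_{u\in M_i^2}\psi^2,\qquad\sum_{u\in M_i^2}\partial_1\psi,
\]
evaluated at $\zeta_{iu}/\delta_k$, differs from its mean by more than $\omega(\cN_i(\delta_k)+K)$. We split the MSE into four cases.

\emph{Case 1: $\cO_i'$ fails.} The squared error is at most $D_i^2\le\sum_k\delta_k^2\mathbf 1\{D_i>\delta_{k+1}\}$. The indicator of this case has $L^2$ norm at most $Ce^{-c(\cN_i(\delta_k)+K)}$ for every $k$. By \eqref{eq:init} and Lemma~\ref{lem:bench}(c), the contribution is at most $Ce^{-cK}R_i$.

\emph{Case 2: $\cO_i'$ holds and $\Xi>\omega^3K$.} The error is at most $2s_*$, where $s_*=\max(\omega\delta,s_i)$. Each term of $\Xi$ satisfies
\[
g(\zeta_{iu}/s_j)\,s_*^2\le g(\zeta_{iu}/s_j)\,s_j^2+g(\zeta_{iu}/s_i)\,s_i^2,
\]
because either $s_*\le s_j$ or $s_j<s_*=s_i$. Therefore
\[
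\omega^3Ks_*^2\le(\bar p+1)\sum_{u\in M_i}\sum_{j\in P_{iu}}g(\zeta_{iu}/s_j)\,s_j^2.
\]
Summed over $i$, the double sum equals $\sum_j\Phi_j$. By \eqref{eq:potential}, this case contributes at most $C(\omega^3K)^{-1}\sum_iR_i$ over all tasks.

\emph{Case 3: $\cO_i'$ holds, $\Xi\le\omega^3K$, and $\hat k$ is atypical.} By \eqref{eq:Q0}, at most $CK$ workers in $M_i^1$ have $\|\zeta_{iu}\|\le\delta$. Since $\eta\ell_i/2-CK\ge m_i$, the event $\cB_i(\delta)$ holds. By Lemmas~\ref{lem:score}(c) and~\ref{lem:bench}(c), the contribution is at most
\[
\sum_k\delta_k^2\,\Pr[k\text{ is atypical},\ \cB_i(\delta_k)]\le C_\omega\,e^{-c\omega^2K}R_i,
\]
where $C_\omega$ depends only on $\eta$ and $\omega$.

\emph{Case 4: $\cO_i'$ holds, $\Xi\le\omega^3K$, and $\hat k$ is typical.} The mean of the second of the four sums is $\eta\cN_i(\delta_k)$. So \eqref{eq:Q0} gives $cK\le\cN_i(\delta)\le CK$ for small $\omega$. Let $\cH$ be the value of $\sum_{u\in M_i}\E\,\partial_1\psi(\zeta_{iu}/\delta_k)$ at $k=\hat k$. By Lemma~\ref{lem:score}(b), $cK\le\cH\le CK$. For small enough $\omega$, typicality, \eqref{eq:perturb} and Lemma~\ref{lem:score}(b) give, for all $y\in I$,
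\begin{equation}\label{eq:slope}
\sum_{u\in M_i^2}\partial_1\psi\big(z_{iu}(x^{i\to y})/\delta\big)\ge(1-3\eta)\cH,\qquad
\sum_{u\in M_i^2}\psi\big(z_{iu}(x^{i\to y})/\delta\big)^2\le\cH.
\end{equation}
Write $S(y)=S_i^2(y;x,\delta)$. It decreases on $I$ at rate at least $(1-3\eta)\cH/\delta$. It does not change sign between $\mu_i$ and the minimizer of $|S|$ on $I$, and $y_i$ is within one grid step of that minimizer. Thus
\[
|y_i-\mu_i|\le\frac{\delta\,|S(\mu_i)|}{(1-3\eta)\cH}+\frac{\omega\delta}K.
\]

On $\cO_i$, Steps~1 and~2 and the choice of $\hat k$ never read the answers $A_{iu}$ with $u\in M_i^2$. The exposure and the four sums do not depend on the signs of the corresponding errors $\varepsilon_{iu}$. Condition on everything except these signs. This determines $x$, $\delta$, and whether Case~4 occurs, and it leaves the signs independent and uniform. Since $\psi$ is odd in its first coordinate, \eqref{eq:slope} shows that $S(\mu_i)$ has conditional second moment at most $\cH$. For large $K$, the conditional MSE is therefore at most $(1+4\eta)^2\delta^2/\cH$.

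Put $\Omega=\sum_{u\in M_i}w_u/(1+9\delta^2w_u)$. Lemma~\ref{lem:score}(b) gives $\delta^2\Omega\le\cH\le CK$. Since $\lceil\alpha\ell_i\rceil\le2\alpha\ell_i$, Lemma~\ref{lem:bench}(b) gives, for small $\alpha$,
\[
\frac{\delta^2}{\cH}\le\frac1\Omega\le\frac{R_i}{(1-C\alpha K)^2}\le(1+\eta)R_i.
\]

To finish, fix $\omega$ as required above. Choose $K$ so that each of Cases~1--3 contributes at most $\eta\sum_iR_i$, and then choose $\alpha$. The total MSE is at most $\big((1+4\eta)^2(1+\eta)+3\eta\big)\sum_iR_i$. \qed

\subsection{Proof of Corollary~\ref{cor}}

For (a), the case $\nu=0$ follows from Lemma~\ref{lem:bench}(a). For $\nu\ge1$, cap the precisions in $M_i$ at the $\nu$-th largest one. Their total $\bar\Omega$ is at least $\Omega_i^{(\nu)}$, and at least $\nu$ times the cap. Let $q=\lceil\alpha\ell_i\rceil$. The Chernoff bound holds for sampling without replacement \citep{hoeffding1963}. So $\sum_{u\in U}w_u\ge(1-\eta)q\bar\Omega/\ell_i$ except with probability $e^{-\eta^2\alpha\nu/2}$. Also, we always have $1/\sum_{u\in U}w_u\le q^{-2}\sum_{u\in M_i}w_u^{-1}=(\ell_i/q)^2R_i(1)$. Hence
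\[
R_i(q)\le\frac1{(1-\eta)\Omega_i^{(\nu)}}+\alpha^{-1}e^{-\eta^2\alpha\nu/2}R_i(1),
\]
and (a) follows after adjusting $\eta$. For (b), average Theorem~\ref{thm:upper} over the variances. Then use Lemma~\ref{lem:bench}(a) and the identity $\E R_i(q)=\frac r{r-2}\cdot\frac q\ell\,\mathrm{Ora}(q)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Give the $\mu_j$ independent $N(0,\tau^2)$ priors, and reveal all of them except $\mu_i$. For a smooth location family with Fisher information $\mathcal I$, the van Trees inequality bounds the Bayes risk under this prior below by $1/(\mathcal I+\tau^{-2})$ \citep{gill1995}. Here $\mathcal I=\sum_{u\in M_i}\mathcal I_{r_u}$, where
\[
\mathcal I_r=\frac1r\,\E\big[\|X\|^2\,\E(\sigma^{-2}\mid X)^2\big],\qquad X\mid\sigma\sim N(0,\sigma^2I_r).
\]
Letting $\tau\to\infty$, it suffices to choose $T$ so that $\mathcal I_r\le\kappa[(1-2/r)_++\eta]$ for all $r$. Jensen's inequality gives $\mathcal I_r\le\kappa$, so only the finitely many $r\le2/\eta$ remain.

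Given $X=x$, the variable $Y=\|x\|^2/\sigma^2$ has density proportional to $y^{r/2-2}e^{-y/2}$ on $[\|x\|^2/T,\|x\|^2]$. Let $\mathcal A=\{B\le\|X\|^2\le T/B\}$ for $B>1$. On $\mathcal A$,
\[
\E(Y\mid X)\le\rho_B:=\frac{\int_0^\infty y^{r/2-1}e^{-y/2}\,dy}{\int_{1/B}^By^{r/2-2}e^{-y/2}\,dy},
\]
and $\rho_B\to(r-2)_+$ as $B\to\infty$. The event $\mathcal A$ thus contributes at most $\kappa\rho_B$ to $r\mathcal I_r$. Let $\chi$ be chi-square with $r$ degrees of freedom. By Jensen's inequality, $\mathcal A^c$ contributes at most
\[
\E[\|X\|^2\sigma^{-4};\mathcal A^c]
=\frac1{T-1}\E\Big[\chi\int_1^T\mathbf 1\{t\chi\notin[B,T/B]\}\frac{dt}t\Big]
\le\frac{\E[\chi(2\log B+|\log\chi|)]}{T-1}.
\]
This is $o(\kappa)$ as $T\to\infty$, because $\kappa=(\log T)/(T-1)$. Choosing $B$ and then $T$ proves \eqref{eq:lower}.

For the last claim, $\bar w=q_i^{-1}\sum_{u\in U}w_u$ lies in $[1/(3T),1]$. Its mean is $m=\kappa\ell_i^{-1}\sum_{u\in M_i}(1-2/r_u)$, and its variance is at most $1/q_i$. Therefore
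\[
\ell_i\,\E R_i(q_i)=\E\frac1{\bar w}=\frac1m+\E\frac{(\bar w-m)^2}{m^2\bar w}\le\frac{1+9T^2/q_i}m\le\frac{1+\eta}m.
\]
The $i$-th term on the right of \eqref{eq:lower} is at least $1/((1+3\eta)\ell_im)$, which completes the proof. \qed

\section{Conclusion}

Crowdsourced regression admits a sharp oracle inequality without a prior on the workers and without structure in the assignment beyond three answers per worker. Randomized updates supply the approximate independence that earlier analyses took from a tree.

Two questions remain. One is to find the largest subsampling rate $\alpha$ that is attainable, which matters at small redundancy. The other is to allow the worker biases and task difficulties suggested by \citet{ok2017}. Biases break the sign symmetry used in Lemma~\ref{lem:round}, and they make the oracle itself depend on distant parts of the graph.

\appendix
\section{Proofs of Lemmas}

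\subsection{Proof of Lemma~\ref{lem:score}}

We have $\partial_1\psi=(p-2)(g-2z_1^2g^2)$. Direct differentiation shows that each of the four functions satisfies $f^2\le Cg$ and $\|\nabla f\|\le Cg$.

(a) If $\|h\|_\infty\le2$, then $g\le Cg(z)$ on the segment from $z$ to $z+h$. This proves the first bound. For the second, note that $\|h\|\le2\sqrt{\bar p}\,t$. If $\|z\|\le4\sqrt{\bar p}\,t$, then $g(z/t)\ge c$, and $f$ is bounded. Otherwise the segment stays at distance at least $\|z\|/2$ from the origin, and the difference is at most $Ct/\|z\|^2\le Cg(z/t)$.

(b) Sign symmetry gives $\E\psi=0$, and the upper bound holds pointwise. By exchangeability, $\E[z_1^2g^2]=p^{-1}\E[\|z\|^2g^2]\le p^{-1}\E g$. Hence
\[
\E\,\partial_1\psi\ge\frac{(p-2)^2}p\,\E g\ge\max\{\tfrac13\E g,\ \E\psi^2\}.
\]
Jensen's inequality gives $\E g\ge(1+p\sigma_u^2/\delta^2)^{-1}$, so $\E\,\partial_1\psi\ge(1-2/p)^2\delta^2/(\sigma_u^2+\delta^2)$. For a Gaussian worker, $\E\|z\|^{-2}=\delta^2/((p-2)\sigma_u^2)$. Integration by parts and Jensen's inequality then give
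\[
\E\,\partial_1\psi=\frac{\delta^2}{\sigma_u^2}\,\E[z_1\psi]
=\frac{\delta^2}{\sigma_u^2}\Big(1-\frac2p\Big)\E\frac1{1+\|z\|^{-2}}
\ge\Big(1-\frac2p\Big)\frac{\delta^2}{\sigma_u^2+\delta^2}.
\]
In both cases the lower bound equals $\delta^2w_u/(1+\delta^2\sigma_u^{-2})$, and $\sigma_u^{-2}\le9w_u$.

(c) The variables $\mathbf 1\{u\in M\}f(\zeta_{iu}/\delta)$, $u\in M_i$, are independent and bounded by $C$. Their variances sum to at most $C\cN_i(\delta)$. Apply Bernstein's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:bench}}

We omit the index $i$.

(a) The average of $w_u$ over a $(q+1)$-set is the expected average over a uniform $q$-subset of it. Apply Jensen's inequality to $t\mapsto1/t$.

(b) Let $\Pi=\prod_{u\in U}(1+\lambda w_u)^{-1}\le1$. Since $\Pi\ge1-\sum_{u\in U}\lambda w_u/(1+\lambda w_u)$, we have $\E\Pi\ge1-\lambda\Omega q/\ell$. Also $\E[\Pi\sum_Uw_u]\le\Omega q/\ell$. The claim follows from the Cauchy--Schwarz inequality:
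\[
\E\frac1{\sum_Uw_u}\ge\E\frac{\Pi}{\sum_Uw_u}\ge\frac{(\E\Pi)^2}{\E[\Pi\sum_Uw_u]}.
\]

(c) Put $h=\max(1,\lfloor m/2\rfloor)\ge\eta\ell/24$. Let $\pi(t)$ be the probability that $\|\zeta_u\|>t$ for at least $h$ workers. If $m\ge2$, then $\Pr[\cB(t)]\le\pi(t)^2$. This follows by inspecting the independent workers in order and restarting the count at the $h$-th success. By the Cauchy--Schwarz inequality, or directly if $m=1$,
\begin{equation}\label{eq:tail1}
\E[Z_k;\cB(\theta\delta_k)]\le\epsilon\,e^{-b\cN(\delta_k)}\pi(\theta\delta_k).
\end{equation}

Let $q=\lceil\alpha_0\ell\rceil$ with $\alpha_0\le\eta/48$, so that $q-1<h/2$. Put $\tau_u=\|\zeta_u\|^2Y_u$, where the $Y_u$ are independent standard exponential variables. Let $F(v)=\Pr[\min_{u\in U}\tau_u>v]$. We claim that, for small $\alpha_0$ and every $\delta>0$,
\begin{equation}\label{eq:tail2}
e^{-b\cN(\delta)}\pi(\theta\delta)\le CF(\theta^2\delta^2).
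\end{equation}

Suppose first that $\cN=\cN(\delta)\le\ell/8$. The number $n_\delta$ of workers with $\tau_u\le\delta^2$ has mean at most $\sum_u\E\min(1,\delta^2/\|\zeta_u\|^2)\le2\cN$. By Jensen's inequality,
\[
F(\theta^2\delta^2)\ge F(\delta^2)\ge\E(1-2n_\delta/\ell)_+^q\ge(1-4\cN/\ell)^q\ge e^{-8q\cN/\ell}\ge e^{-1-8\alpha_0\cN}.
\]
This proves \eqref{eq:tail2} when $8\alpha_0\le b$.

Suppose instead that $\cN>\ell/8$. If some $h$ workers have $\|\zeta_u\|>\theta\delta$, then $U$ lies among them with probability at least $(h/2\ell)^q$. Independently, $Y_u>1$ for all $u\in U$ with probability $e^{-q}$. Thus
\[
F(\theta^2\delta^2)\ge\pi(\theta\delta)(\eta/150)^{\alpha_0\ell+1}\ge(\eta/150)\,e^{-b\ell/8}\,\pi(\theta\delta)
\]
for small $\alpha_0$, which again proves \eqref{eq:tail2}.

Since $F$ is nonincreasing and $L\ge2$,
\[
\frac{\theta^2}2\sum_k\delta_k^2F(\theta^2\delta_k^2)\le\int_0^\infty F(v)\,dv
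=\E\frac1{\sum_U\|\zeta_u\|^{-2}}\le\bar p\,\E\frac1{\sum_U\sigma_u^{-2}}\le\frac{\bar p}{\alpha_0}R(q).
\]
The middle inequality uses the concavity of $(t_u)\mapsto1/\sum_ut_u^{-1}$ and $\E\|\zeta_u\|^2\le\bar p\sigma_u^2$. Combine this with \eqref{eq:tail1} and \eqref{eq:tail2}, and use (a) to pass from $\alpha_0$ to any $\alpha\le\alpha_0$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

In this proof, $C$, $c$ and the constants in $O(\cdot)$ do not depend on $\gamma$, $L$ or $\beta$. Write $\delta=\delta_k$, $\cN=\cN_i(\delta)$ and $z_u=\zeta_{iu}/\delta$. Sums over $u$ range over $M_i^1$. On $\cO_i$, a sleeping task cannot be lost. We may therefore assume that $i$ is awake in round $k$ and on track at time $k$.

\noindent{\bf Expansion of the score.}
Call $u$ \emph{clean} if every task in $P_{iu}$ is on track at time $k$. For clean $u$, let $h_u$ be the vector $((x_j^k-\mu_j)/\delta)_{j\in P_{iu}}$ with its first coordinate replaced by zero. For other $u$, let $h_u=0$. Then $\|h_u\|_\infty\le\gamma$. For a grid point $y$, put $t=(y-\mu_i)/\delta$, so that $|t|\le2\gamma$.

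A clean worker contributes $\psi(z_u-h_u-t\mathbf e_1)$ to $S(y):=S_i^1(y;x^k,\delta)$. For any other worker, let $s=\max_{j\in P_{iu}}s_j>\delta$. By \eqref{eq:lost} and Lemma~\ref{lem:score}(a), her contribution differs from that expression by at most $Cg(\zeta_{iu}/s)$. The mean value theorem in $t$, with Lemma~\ref{lem:score}(a) for $\partial_1\psi$, now gives
\begin{equation}\label{eq:expand}
S(y)=X+X'-t\,\big(H+O(\gamma Q)\big)+O(\Xi_i^k),
\end{equation}
where
\[
X=\sum_u\psi(z_u),\quad X'=\sum_u[\psi(z_u-h_u)-\psi(z_u)],\quad H=\sum_u\partial_1\psi(z_u),\quad Q=\sum_ug(z_u).
\]

By Lemma~\ref{lem:score}(b,c), we have $H\ge\eta\cN/4$ and $Q\le\cN$ except with probability $4e^{-c\cN}$. Fix $\gamma\le1/3$ so small that, on this event, the factor $H+O(\gamma Q)$ lies in $[\eta\cN/8,\,C_1\cN]$, where $C_1$ depends only on $\eta$. Put $\theta=\eta\gamma/(100L)$. Choose $C_0\ge\max(2,100C_1/\eta)$ so large that the last term of \eqref{eq:expand} is at most $\theta\cN$ in absolute value whenever $\Xi_i^k\le\cN/(C_0L)$. This choice does not depend on $L$. Also, $|X|\le\theta\cN$ except with probability $2e^{-c\theta^2\cN}$.

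\noindent{\bf Stability of the history.}
It remains to control $X'$, in which $h_u$ depends on the data. Let $\xi_u$ be the sign of $\varepsilon_{iu}$ for $u\in M_i^1$. Let $\mathcal F$ be generated by the tickets and by all the noise except these signs. Given $\mathcal F$, the signs are independent and uniform.

Assume that $M_i^0\cap M_i^1=\emptyset$. This event belongs to $\mathcal F$ and contains $\cO_i$. On it, $\mathcal F$ determines every interval $J_j$, and hence the initial state and the rounds in which each task sleeps. Fix a possible history $(x^{k'})_{k'\le k}$ in which $i$ is on track at time $k$. Given $\mathcal F$ and $\xi$, its probability is a finite product of the probabilities \eqref{eq:draw}. We show that flipping one sign $\xi_u$ changes this product by a factor of at most $e^{C\beta}$.

Consider a round $k'<k$, and put $a=|\varepsilon_{iu}|/\delta_{k'}$. The answer $A_{iu}$ enters only the scores of the at most $\bar p$ tasks $j$ with $i\in P_{ju}$, through one summand each. At any grid point, the flip changes one coordinate of the argument of that summand between $a-t'$ and $-a-t'$. Here $|t'|\le2\gamma\le1$, because $i$ is on track. Since $\psi$ is Lipschitz, the summand changes by at most $Ca$. If $a\ge2$, both arguments have norm at least $a/2$, so both values are at most $C/a$ in absolute value. These bounds hold whatever the other coordinates are, and in particular when other tasks have been lost.

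Each affected score therefore changes by at most $C\min(a,1/a)$, uniformly over its grid. Including the normalization, the logarithm of each affected probability changes by at most $C\beta\min(a,1/a)$. As $k'$ varies, $a$ runs through a geometric sequence of ratio $L\ge2$, so
\[
\sum_{k'<k}\min\Big(\frac{|\varepsilon_{iu}|}{\delta_{k'}},\frac{\delta_{k'}}{|\varepsilon_{iu}|}\Big)\le4.
\]
This proves the claimed factor $e^{C\beta}$, for any number of rounds.

Now condition on $\mathcal F$ and on the history. By Bayes' rule, $|\E[\xi_u\mid(\xi_v)_{v\ne u}]|\le C\beta$. Fix an order of the workers. By the tower property, the same bound holds when we condition only on the earlier signs. The vectors $h_u$ are fixed by the conditioning and have first coordinate zero, and $\psi$ is odd in that coordinate. Hence $X'=\sum_u\xi_ud_u$, where the $d_u$ are fixed and $|d_u|\le Cg(z_u)$.

The event $Q\le\cN$ belongs to $\mathcal F$. On it, $\sum_u|d_u|$ and $\sum_ud_u^2$ are both at most $C\cN$. Azuma's inequality gives
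\[
|X'|\le C\beta\cN+\theta\cN/2
\]
except with conditional probability $2e^{-c\theta^2\cN}$. Choose $\beta$ so that $C\beta=\theta/2$.

\noindent{\bf The draw.}
Outside events of total probability $8e^{-c\theta^2\cN}$, each of $X$, $X'$ and the last term of \eqref{eq:expand} is at most $\theta\cN$ in absolute value. Some grid point has $|t|\le\gamma/L^2$, and there
\[
|S(y)|\le(C_1\gamma/L^2+3\theta)\cN\le4\theta\cN.
\]
The task is lost only if it draws a point with $|t|>\gamma/L$, and there
\[
|S(y)|\ge\big(\eta\gamma/(8L)-3\theta\big)\cN\ge9\theta\cN.
\]
By \eqref{eq:draw}, such a draw has conditional probability at most $(2L^2+1)e^{-5\beta\theta\cN}$. \qed

\end{document}
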